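\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Truthful Peer Review With Logarithmically Many Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An author with $n$ submissions often knows how they compare. Zhang, Schoenebeck and Su showed that a conference can elicit this ranking truthfully by reviewing the papers from the top down, and their simulations save about a fifth of the reviews. We determine how many reviews are needed if the conference insists on never doing worse, in expectation, than by reviewing everything. The answer is exactly $H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}\approx 2\ln n$, where $H_k$ is the harmonic number. It is attained by a binary search on the author's ranking with uniformly random pivots. This mechanism has no parameters. It is truthful for every reward that increases with quality, also when the author's information is noisy. Given the correct ranking, it accepts as many papers in expectation as full review and is weakly better for both the conference and the author, for all qualities and all review noise. No mechanism that is safe for all review noise uses fewer reviews, whatever it asks the author, and tailoring the mechanism to Gaussian noise saves at most a factor of two. With $t$ review phases, the optimal burden of a ranking mechanism is $\Theta(t((n+1)^{1/t}-1))$.
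\end{abstract}

\section{Introduction}

Large computer science conferences receive more papers than their reviewers can read with care, and the resulting decisions are noisy \cite{cortes,shah22}. Part of the load comes from prolific authors: at ICLR 2025, one author had 42 submissions \cite{zhong}. Such an author knows a good deal about which of her papers are better. If the conference could trust her, it would need to read only a few of them. But she wants her papers accepted, and every unread paper is an opportunity to mislead.

Su \cite{su} proposed asking the author for a ranking. His isotonic mechanism is truthful when her utility is convex in the review scores, an assumption that fails if she cares about acceptances. Zhang, Schoenebeck and Su \cite{zss} removed this assumption with the \emph{sequential review mechanism}, which works down the ranking and may stop after poor reviews, rejecting the rest. They also observed that a truthful ranking can replace reviews. In a model fitted to ICLR data, their mechanism matches the conference utility of \emph{parallel review}, in which every paper is reviewed and judged separately, with about 20\% fewer reviews.

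That saving is an average over a fitted prior, with thresholds tuned to the prior. It comes with no guarantee for a given author. If she has many good papers, one unlucky review can reject most of them, and accepting all of them still takes $n$ reviews. The paper \cite{zss} closes by asking for the best trade-off between conference utility and review burden, how many phases to use, and how many papers to review in each.

We answer these questions for a conference that accepts no loss of utility at any quality profile. The \emph{pivot review mechanism} reviews a uniformly random undecided paper. If the paper passes, it is accepted together with all undecided papers ranked above it. If it fails, it is rejected together with all undecided papers ranked below it. This repeats until every paper is decided.

The mechanism looks fragile and easy to game. One noisy review can decide half of the papers, and a strong paper ranked last can carry all the others in. With uniform pivots, however, the chance that a strong paper carries a weak one in exactly offsets the chance that the weak one drags the strong one out. The author cannot change how many papers she expects to have accepted. She can only influence which ones, and there her interest agrees with that of the conference.

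\subsection{Contributions and Results}

Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$, and let
\[
B_n=H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}\le 2\ln(n+1).
\]

\paragraph{A truthful and lossless mechanism.}
Pivot review is truthful and reviews at most $B_n$ papers in expectation (Theorem~\ref{thm:main}). It is also \emph{lossless}: given the correct ranking, anyone whose value for a paper increases with its quality weakly prefers it to parallel review. This holds for every $n$, every quality profile and every monotone review process. Truthfulness remains exact for authors with noisy signals, for whom a review is also news about the reward.

\paragraph{The review burden is optimal.}
We allow arbitrary messages, adaptivity and repeated reviews. Any mechanism that gives the conference at least its parallel review utility under every review process needs $B_n$ reviews (Theorem~\ref{thm:exact}). So the bound is exact for every $n$, and nothing is gained by asking for more than a ranking. A mechanism designed for one known noise distribution with positive density still needs $H_n\ge B_n/2$ reviews (Theorem~\ref{thm:known}). Both bounds are due to incentives alone, since an author who reported her qualities honestly would need no reviews.

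\paragraph{Review phases and reviews per paper.}
The same decisions can be reached in $t$ phases with at most $2+2t((n/2)^{1/t}-1)$ reviews. This is within a factor of about two of the optimum for ranking mechanisms (Theorem~\ref{thm:phases}). Table~\ref{tab:burden} gives some values. Alternatively, the conference can spend all $n$ reviews on the pivots. Its worst-case regret then falls from order $n$ to $O(\sqrt{n\log n})$, while order $\sqrt n$ is unavoidable (Proposition~\ref{prop:depth}).

\begin{table}[htb]
\centering
\begin{tabular}{lccccc}
\toprule
Parallel review ($n$) & 3 & 5 & 10 & 20 & 40\\
\midrule
Pivot review, two phases (upper bound) & 2.90 & 4.33 & 6.95 & 10.65 & 15.89\\
Pivot review, three phases (upper bound) & 2.87 & 4.15 & 6.26 & 8.93 & 12.29\\
Pivot review, unrestricted ($B_n$) & 2.50 & 3.33 & 4.57 & 5.86 & 7.20\\
\bottomrule
\end{tabular}
\caption{Worst-case expected number of reviewed papers for an author with $n$ submissions.}\label{tab:burden}
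\end{table}

\section{Related Works}

The closest work is \cite{zss}, whose model of author utility and whose baseline we adopt. The isotonic mechanism \cite{su} has been extended to coauthored papers \cite{wu}, to exponential families \cite{yan} and to best paper awards \cite{wen}. These mechanisms use a score for every paper. Other work studies review burden through resubmission \cite{system}, submission quotas \cite{shah26,lawford} and lotteries \cite{tang}. That an agent with a fixed budget of favorable decisions spends it on her best cases is familiar from linked decisions and aligned delegation \cite{js,frankel}. In our setting the budget is not given and has to be earned from a few noisy reviews. Our problem also differs from allocation with costly verification \cite{bdl,huli}, where several agents compete and the designer has a prior.

Noisy binary search \cite{kk,gp} locates a threshold among coins whose biases are known to be sorted. Here the order is chosen by an interested party. Spot-checkers \cite{ergun} test approximate sortedness with logarithmically many noiseless queries, but do not address incentives.

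The random search behind our mechanism is not new. Read a string of passes and failures as the boundary of a Young diagram. The search is then the hook walk of Greene, Nijenhuis and Wilf \cite{gnw}, and its endpoint follows the transition measure studied by Kerov \cite{kerov}; see also Romik \cite{romik}. Lemma~\ref{lem:count} is their formula in our notation. Gergatsouli, Lucier and Tzamos \cite{glt} use a random-order search of this kind to make a function monotone while preserving its mean, and a similar cancellation appears in the analysis of QuickSort by Ailon and Mohri \cite{am}. Our contributions are the use of this search as a mechanism, its incentive and welfare guarantees, and the proof that it is optimal.

\section{Model}\label{sec:model}

An author has $n$ papers with qualities $q_1,\dots,q_n\in\R$. A review of paper $i$ produces a \emph{verdict} $Y_i\in\{0,1\}$, and we say that the paper \emph{passes} if $Y_i=1$. Given the qualities, verdicts are independent and $\Pr(Y_i=1)=g(q_i)$. The \emph{review process} $g:\R\to[0,1]$ is any non-decreasing function. For example, in \cite{zss} a review is a score $q_i+\epsilon_i$ with i.i.d.\ noise, to which a monotone acceptance policy $P_{\rm acc}$ is applied, so $g(q)=\E[P_{\rm acc}(q+\epsilon)]$. A verdict may also be the decision of a whole panel. We regard $Y_i$ as defined even if paper $i$ is never reviewed. \emph{Parallel review} reviews all papers and accepts those that pass.

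An accepted paper gives utility $q_i$ to the conference and $u_a(q_i)$ to the author, where $u_a$ is non-negative and non-decreasing. A rejected paper gives zero. Both parties maximize expected total utility. The conference's \emph{regret} is $\sum_i\max(q_i,0)$ minus its expected utility.

An \emph{informed} author knows the qualities. A \emph{noisy} author has an i.i.d.\ prior on them and observes signals $s_i=q_i+\xi_i$. The errors $\xi_i$ are i.i.d., independent of qualities and verdicts, and have a positive log-concave density, such as a Gaussian. This ensures that a higher signal is better news. We assume that all expected utilities are finite. The \emph{true ranking} sorts the papers by quality for an informed author and by signal for a noisy one. A mechanism is \emph{truthful} if reporting the true ranking always maximizes the author's expected utility.

\begin{definition}
Let $x_i$ be the probability that paper $i$ of an informed author is accepted when she reports truthfully, and let $p_i=g(q_i)$. A mechanism is \emph{lossless} if, for all $q$ and $g$,
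\[
\sum_i w(q_i)\,x_i\ \ge\ \sum_i w(q_i)\,p_i\qquad\text{for every non-decreasing }w:\R\to\R .
\]
Its \emph{review burden} is the supremum over $q$ and $g$ of the expected number of reviews.
\end{definition}

Taking $w(q)=q$ and $w=u_a$ shows that neither party loses relative to parallel review. Taking $w=\pm1$ shows that the expected number of acceptances is unchanged.

\section{A Truthful and Lossless Review Mechanism}\label{sec:pivot}

This section defines the mechanism and proves its guarantees. We first compute the number of accepted papers, then treat incentives and utility, and finally count the reviews.

\subsection{The Pivot Review Mechanism}

\begin{definition}
Given a reported ranking, the \emph{pivot review mechanism} starts with all papers undecided and repeats the following until none remains.
\begin{enumerate}
\item Choose an undecided paper uniformly at random, call it the \emph{pivot}, and review it.
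\item If it passes, accept it and every undecided paper ranked above it.
\item If it fails, reject it and every undecided paper ranked below it.
\end{enumerate}
\end{definition}

The undecided papers always form an interval of the ranking, so the mechanism accepts the top $K$ papers for some random $K$. We will also use an equivalent description in continuous time. Each paper has an independent exponential clock of rate one, and it becomes the pivot if it is still undecided when its clock rings.

\begin{theorem}\label{thm:main}
For every $n$, the pivot review mechanism has the following properties.
\begin{enumerate}
\item It is truthful for informed and for noisy authors, for every $u_a$ and every $g$.
\item It is lossless.
\item Its review burden is $B_n$.
\end{enumerate}
\end{theorem}

\subsection{The Number of Accepted Papers}

The distribution of $K$ has a closed form \cite{gnw,kerov}. We include a short proof.

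\begin{lemma}\label{lem:count}
Suppose that the paper in position $i$ passes with probability $p_i$, independently of the others. The $p_i$ need not be sorted. Then, for $z>n$,
\[
\E\Big[\frac1{z-K}\Big]=\frac1z\prod_{i=1}^n\Big(1+\frac{p_i}{z-i}\Big).
\]
In particular, $\E[K]=\sum_ip_i$ and $\E[K^2]=\sum_i i\,p_i+\sum_{i<j}p_ip_j$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $P_i=\frac1z\prod_{l\le i}(1+\frac{p_l}{z-l})$ and $Q_i=\prod_{l>i}(1+\frac{p_l}{z-l})$. Conditioning on the first pivot and its verdict gives
\begin{align*}
n\,\E\Big[\frac1{z-K}\Big]&=\sum_{i=1}^n\Big(\frac{p_iQ_i}{z-i}+(1-p_i)P_{i-1}\Big)\\
&=\sum_{i=1}^n(Q_{i-1}-Q_i)+\sum_{i=1}^n\big((z-i+1)P_{i-1}-(z-i)P_i\big)\\
&=(zP_n-1)+\big(1-(z-n)P_n\big)=nP_n .
\end{align*}
The two moments are the coefficients of $z^{-2}$ and $z^{-3}$ in the expansion at infinity.
\end{proof}

\subsection{Truthfulness and Conference Utility}

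For a noisy author, a paper that passes is worth more than the same paper when it fails. We therefore describe each paper $i$ by a pass probability $p_i$ and two real values $v_i(0)\le v_i(1)$. The paper is worth $v_i(Y_i)$ if accepted. Let $\bar v_i=p_iv_i(1)+(1-p_i)v_i(0)$, and write
\[
i\succeq j\quad\text{if}\quad p_i\ge p_j,\quad v_i(0)\ge v_j(0)\quad\text{and}\quad v_i(1)\ge v_j(1).
\]
A \emph{list} is a sequence of papers written from top to bottom, and juxtaposition denotes concatenation. For a list $S$, let $\bar v(S)=\sum_{i\in S}\bar v_i$, and let $V(S)$ be the expected value accepted by pivot review on $S$.

\begin{lemma}\label{lem:reduction}
Label the papers of an informed or noisy author by her true ranking, and let $w$ be non-decreasing. There are parameters as above, with $1\succeq2\succeq\dots\succeq n$, such that her expectation of $\sum_{i\text{ accepted}}w(q_i)$ when she reports the list $S$ is $V(S)$.
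\end{lemma}

For an informed author, take $p_i=g(q_i)$ and $v_i(0)=v_i(1)=w(q_i)$. The noisy case is a standard likelihood ratio argument, given in Appendix~\ref{app:pivot}.

We need two facts about $V$. First, conditioning on the first pivot gives
\begin{equation}\label{eq:rec}
|S|\,V(S)=\sum_{S=AiB}\Big[p_i\big(v_i(1)+\bar v(A)+V(B)\big)+(1-p_i)V(A)\Big],
\end{equation}
where the sum runs over the papers $i$ of $S$, with $A$ above $i$ and $B$ below it.

Second, the clock description shows that a failing paper at the bottom of a list is rejected and affects no other paper. Likewise, a passing paper at the top is accepted and affects no other paper. Hence
\begin{align}
V(Ai)-V(A)&=p_i\,F_i(A), & F_i(A)&=\lambda(A)+\alpha(A)\,v_i(1),\label{eq:F}\\
\bar v_i+V(A)-V(iA)&=(1-p_i)\,G_i(A), & G_i(A)&=\mu(A)+\beta(A)\,v_i(0).\label{eq:G}
\end{align}
Here $\alpha(A)>0$ is the probability that a passing paper placed below $A$ is accepted, and $\lambda(A)$ is the expected gain it causes within $A$. Similarly, $\beta(A)>0$ is the probability that a failing paper placed above $A$ is rejected, and $\mu(A)$ is the expected loss it causes within $A$. These four numbers do not depend on $i$. So $i\succeq j$ implies $F_i(A)\ge F_j(A)$ and $G_i(A)\ge G_j(A)$.

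The usual proof of truthfulness swaps adjacent papers. That does not work directly here, because correcting one adjacent pair can lower $V$ when the rest of the list is out of order. Instead, we move a paper all the way to a place where everything above it is better and everything below it is worse. The induction closes once we also prove that adding a paper at such a place is profitable.

\begin{lemma}\label{lem:key}
Let $o$ be a paper, and let $L$ and $R$ be lists, not necessarily sorted, with $i\succeq o$ for all $i\in L$ and $o\succeq i$ for all $i\in R$. Then:
\begin{enumerate}
\item[(a)] among all ways of inserting $o$ into $LR$, the list $LoR$ maximizes $V$;
\item[(b)] $V(LoR)\ge V(LR)+p_o\bar v_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=p_o$. By continuity we may assume $0<\theta<1$, since replacing each $p_i$ by $\eta+(1-2\eta)p_i$ for small $\eta$ preserves $\succeq$. Subtracting a constant $c$ from all values lowers $V(S)$ by $c\sum_{i\in S}p_i$, by Lemma~\ref{lem:count}. This affects neither claim. So we may assume $\bar v_o=0$, and then $v_o(1)\ge0$.

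Let $h(L,R)=V(LoR)-V(LR)$, so that (b) says $h(L,R)\ge0$. We prove both claims by induction on $m=|L|+|R|$. For $m=0$, claim (a) is trivial and $h=\theta v_o(1)\ge0$. Now let $m\ge1$.

\paragraph{Step 1: two inequalities.}
Let $L=AiB$. By \eqref{eq:G} and the induction hypothesis (a),
\[
h(B,R)\ge V(oBR)-V(BR)=-(1-\theta)G_o(BR)\ge-(1-\theta)G_i(BR).
\]
Together with the induction hypothesis (b), this gives
\begin{equation}\label{eq:a}
a_i:=p_i\,h(B,R)+\theta(1-p_i)G_i(BR)\ \ge\ \frac{p_i-\theta}{1-\theta}\,h(B,R)\ \ge\ 0 .
\end{equation}
Similarly, let $R=AiB$. Then $h(L,A)\ge V(LAo)-V(LA)=\theta F_o(LA)\ge\theta F_i(LA)$, so
\begin{equation}\label{eq:b}
b_i:=(1-p_i)\,h(L,A)-(1-\theta)p_iF_i(LA)\ \ge\ \frac{\theta-p_i}{\theta}\,h(L,A)\ \ge\ 0 .
\end{equation}

\paragraph{Step 2: proof of (b).}
Subtract \eqref{eq:rec} for $LR$ from \eqref{eq:rec} for $LoR$, and then subtract $V(LR)$ from both sides:
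\begin{align*}
(m+1)\,h(L,R)={}&\theta v_o(1)+\theta\big[\bar v(L)+V(R)-V(LR)\big]-(1-\theta)\big[V(LR)-V(L)\big]\\
&+\sum_{L=AiB}p_i\,h(B,R)+\sum_{R=AiB}(1-p_i)\,h(L,A).
\end{align*}
By telescoping \eqref{eq:G}, the first bracket equals $\sum_{L=AiB}(1-p_i)G_i(BR)$. By telescoping \eqref{eq:F}, the second equals $\sum_{R=AiB}p_iF_i(LA)$. Therefore
\[
(m+1)\,h(L,R)=\theta v_o(1)+\sum_{i\in L}a_i+\sum_{i\in R}b_i\ \ge\ 0 .
\]

\paragraph{Step 3: proof of (a) when $o$ is placed too high.}
Let $L=L_1L_2$. We subtract \eqref{eq:rec} for $L_1oL_2R$ from \eqref{eq:rec} for $LoR$, pivot by pivot.

A pivot in $L_1$ or in $R$ leaves $o$ and $L_2$ on the same side of it. Its contribution is non-negative by the induction hypothesis (a).

For a pivot $i\in L_2$, write $L=AiB$, and let $A'$ be $A$ with $o$ inserted just after $L_1$. This pivot contributes
\[
p_i\,h(B,R)-(1-p_i)\big(V(A')-V(A)\big).
\]
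By the induction hypothesis, $V(A')-V(A)\le h(A,\emptyset)=\theta F_o(A)$ and $F_o(A)\ge0$.

Finally, with $A$ and $B$ depending on $i$ as above, the pivot $o$ contributes
\[
\theta\big[\bar v(L_2)+V(R)-V(L_2R)\big]+(1-\theta)\big[V(L)-V(L_1)\big]
=\sum_{i\in L_2}\big[\theta(1-p_i)G_i(BR)+(1-\theta)p_iF_i(A)\big].
\]
Adding the contributions,
\begin{equation}\label{eq:up}
(m+1)\big(V(LoR)-V(L_1oL_2R)\big)\ge\sum_{i\in L_2}\Big[a_i+(1-\theta)p_i\big(F_i(A)-F_o(A)\big)+(p_i-\theta)F_o(A)\Big].
\end{equation}
Every term on the right is non-negative.

\paragraph{Step 4: proof of (a) when $o$ is placed too low.}
Let $R=R_1R_2$, and compare $LoR$ with $LR_1oR_2$ in the same way. Pivots in $L$ or in $R_2$ contribute non-negative amounts. For $i\in R_1$, write $R=AiB$, and let $B'$ be $B$ with $o$ inserted just before $R_2$. The pivot $i$ contributes $(1-p_i)h(L,A)-p_i(V(B')-V(B))$. By the induction hypothesis, $V(B')-V(B)\le h(\emptyset,B)=-(1-\theta)G_o(B)$ and $G_o(B)\le0$. The pivot $o$ contributes $-\sum_{i\in R_1}[\theta(1-p_i)G_i(B)+(1-\theta)p_iF_i(LA)]$. The total is at least
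\[
\sum_{i\in R_1}\Big[b_i+\theta(1-p_i)\big(G_o(B)-G_i(B)\big)-(\theta-p_i)G_o(B)\Big]\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Apply Lemma~\ref{lem:reduction} with $w=u_a$, and start from any reported list. For $j=n,n-1,\dots,1$, move paper $j$ down to position $j$. After this move, papers $1,\dots,j-1$ are above it and papers $j+1,\dots,n$ are below it. By Lemma~\ref{lem:key}(a), the move does not decrease $V$. The process ends at the true ranking, which is therefore optimal.

For part 2, take any non-decreasing $w$ and build the true ranking by appending one paper at a time. Lemma~\ref{lem:key}(b) gives
\begin{equation}\label{eq:lossless}
V(12\cdots n)\ge\sum_ip_i\bar v_i .
\end{equation}
For an informed author, $\bar v_i=w(q_i)$, so the mechanism is lossless.
\end{proof}

If all $p_i$ lie in $(0,1)$ and $v_1(1)>\dots>v_n(1)$, the right side of \eqref{eq:up} is positive whenever $L_2$ is non-empty. The true ranking is then the unique best response.

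The next proposition, proved in Appendix~\ref{app:pivot}, shows that the conference typically gains strictly from an informed author. It also bounds the loss from a noisy one.

\begin{prop}\label{prop:gain}
Let $\Gamma$ be the conference's expected utility under truthful pivot review minus that under parallel review.
\begin{enumerate}
\item If the author is informed and $q_i-q_{i+1}\ge\Delta\ge0$ for all $i<n$, then $\Gamma\ge\frac\Delta2\sum_{i<j}(1-p_i)p_j$. Equality holds if all gaps equal $\Delta$.
\item If the author is noisy and $g$ is $\ell$-Lipschitz, then $\Gamma\ge-n\,\ell\operatorname{Var}(\xi_1)$.
\end{enumerate}
\end{prop}

\subsection{Review Burden}

The bound on the number of reviews holds for every report and every realization of the verdicts.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Fix the verdicts, and suppose that $k$ papers pass. Let $U^+(\tau)$ and $U^-(\tau)$ be the numbers of passing and failing papers that are undecided at time $\tau$.

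Each undecided paper becomes the pivot at rate one. We can therefore generate the same Markov chain from independent Poisson clocks attached to labels instead of papers. At any time, label $(+,j)$ belongs to the $j$th lowest ranked undecided passing paper, if there is one. Label $(-,j)$ belongs to the $j$th highest ranked undecided failing paper, if there is one.

Once clock $(+,j)$ has rung, fewer than $j$ passing papers remain undecided. So $U^+(\tau)\ge j$ requires that none of the clocks $(+,1),\dots,(+,j)$ has rung by time $\tau$. The same holds for failing papers, and hence
\begin{equation}\label{eq:undecided}
\E[U^+(\tau)]\le\sum_{j=1}^ke^{-j\tau},\qquad \E[U^-(\tau)]\le\sum_{j=1}^{n-k}e^{-j\tau}.
\end{equation}
Passing pivots occur at rate $U^+(\tau)$, so their expected number is $\int_0^\infty\E[U^+(\tau)]\,d\tau\le H_k$. Likewise, the expected number of failing pivots is at most $H_{n-k}$. By concavity, $H_k+H_{n-k}\le B_n$.

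Now suppose that exactly the top $k$ papers pass. Then paper $i\le k$ is reviewed if and only if its own clock is the first among papers $i,\dots,k$, and symmetrically for $i>k$. So paper $i$ is reviewed with probability $1/d_i$, where
\begin{equation}\label{eq:d}
d_i=k+1-i\quad(i\le k),\qquad d_i=i-k\quad(i>k).
\end{equation}
These probabilities sum to $H_k+H_{n-k}$. Noiseless reviews with $k=\lfloor n/2\rfloor$ therefore attain $B_n$.
\end{proof}

\subsection{Other Pivot Rules}

Ordinary binary search is not truthful. Suppose that an author has one paper that surely passes and two that surely fail. Reporting truthfully gives her one acceptance, while ranking the good paper in the middle gives her two.

More generally, suppose that $j$ papers surely pass and the rest surely fail. If the author ranks the good papers last, all $n$ papers are accepted whenever the first pivot is among the last $j$. Truthfulness requires this event to have probability at most $j/n$. So the uniform rule places the first pivot as low as incentives allow. At the other extreme, always choosing the top undecided paper gives the naive sequential review mechanism of \cite{zss}. That rule is truthful but not lossless. When every paper passes with probability $p<1$, it accepts at most $p/(1-p)$ papers in expectation, however large $n$ is.

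\section{Optimality of the Review Burden}\label{sec:lower}

One might hope to save more by asking more, for example where the cutoff lies or what each quality is. This section shows that such questions do not help.

A \emph{general mechanism} has an arbitrary set of messages. Each message selects a randomized procedure that orders reviews adaptively and then accepts some set of papers. A paper may be reviewed repeatedly, with independent outcomes, up to a finite cap $\kappa$ chosen by the designer. For our lower bounds it suffices to consider an informed author with $u_a\equiv1$. She sends a message that maximizes the expected number $K$ of accepted papers. We assume that such a message exists and let the designer break ties.

The mechanism is \emph{safe} at $(q,g)$ if the conference's resulting utility is at least its parallel review utility $\sum_iq_ig(q_i)$. Every truthful and lossless mechanism is safe everywhere.

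\subsection{Unknown Review Noise}

We first consider mechanisms that, like pivot review, observe verdicts and do not depend on $g$. The author's message may still describe $g$.

\begin{theorem}\label{thm:exact}
Every general mechanism that is safe at all $(q,g)$ has review burden at least $B_n$.
\end{theorem}

The idea is as follows. Incentives force the expected number of acceptances to respond one-for-one to each paper's pass probability. Safety prevents a surprising verdict at distance $d$ from the cutoff from changing more than $d$ decisions. That paper must therefore be reviewed at least $1/d$ times in expectation, which matches \eqref{eq:d} paper by paper.

\begin{proof}
For a message $m$, let $W_m(p)$ be the expected value of $K$ when the pass probabilities are $p\in[0,1]^n$. It is a polynomial in $p$. Let $W(p)=\max_mW_m(p)$.

\paragraph{Step 1: the expected number of acceptances.}
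Fix $p$, a sign $\zeta\in\{-1,1\}$ and $\eta>0$. Let $q_i=\zeta+\eta p_i$, and choose a non-decreasing $g$ with $g(q_i)=p_i$. If $x_i$ are the resulting acceptance probabilities, safety gives
\[
0\le\sum_iq_i(x_i-p_i)\le\zeta\Big(W(p)-\sum_ip_i\Big)+\eta n .
\]
Since $\zeta$ and $\eta$ are arbitrary, $W(p)=\sum_ip_i$ for all $p$.

\paragraph{Step 2: a profile at which $K$ is concentrated.}
Fix $k\in\{0,\dots,n\}$ and $0<\varepsilon<1/2$, and define $d_i$ by \eqref{eq:d}. Let $p_i=1-\varepsilon^{d_i}$ for $i\le k$ and $p_i=\varepsilon^{d_i}$ for $i>k$. Choose qualities with $q_j-q_{j+1}=\varepsilon^{-|j-k|-1}$, and a non-decreasing $g$ with $g(q_i)=p_i$. Let $m$ be the author's message and $x_i$ the acceptance probabilities. Below, $O(\cdot)$ hides constants that depend only on $n$ and $\kappa$.

Let $D_j=\sum_{i\le j}(x_i-p_i)$. By Step 1, $D_0=D_n=0$. Summing by parts, safety becomes
\begin{equation}\label{eq:abel}
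\sum_{j=1}^{n-1}\varepsilon^{-|j-k|-1}D_j\ge0 .
\end{equation}
For $j\le k$ we have $D_j\le\sum_{i\le j}(1-p_i)$. For $j\ge k$ we have $D_j\le\sum_{i>j}p_i$. In both cases the sum is at most $2\varepsilon^{|j-k|+1}$. So each term of \eqref{eq:abel} is at most $2$, and hence each is at least $-2n$. It follows that
\begin{align}
\E[(j-K)^+]&\le\sum_{i\le j}(1-x_i)=\sum_{i\le j}(1-p_i)-D_j=O(\varepsilon^{k-j+1}) &&(0\le j\le k),\label{eq:low}\\
\E[(K-j)^+]&\le\sum_{i>j}x_i=\sum_{i>j}p_i-D_j=O(\varepsilon^{j-k+1}) &&(k\le j\le n).\label{eq:high}
\end{align}

\paragraph{Step 3: the incentive constraint.}
By Step 1, $W_m(p')\le\sum_ip'_i$ for all $p'$, with equality at the interior point $p$. Hence $\partial W_m/\partial p_i=1$ at $p$.

Let $N_i$ be the number of reviews of paper $i$, of which $N_i^+$ pass and $N_i^-$ fail. Each review is ordered before its verdict is seen, so $\E[N_i^+]=p_i\E[N_i]$ and $\E[N_i^-]=(1-p_i)\E[N_i]$. The probability of a history depends on $p_i$ only through the factor $p_i^{N_i^+}(1-p_i)^{N_i^-}$. Differentiating gives
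\[
1=\E\Big[(K-k)\Big(\frac{N_i^+}{p_i}-\frac{N_i^-}{1-p_i}\Big)\Big],
\]
where we may subtract $k$ because the second factor has mean zero.

For $i>k$, use $K-k\le d_i+(K-i)^+$ to obtain
\[
1\le d_i\,\E[N_i]+\frac{\kappa\,\E[(K-i)^+]}{p_i}+\frac{\kappa\,\E[(k-K)^+]}{1-p_i}.
\]
For $i\le k$, use $k-K\le d_i+(i-1-K)^+$ to obtain
\[
1\le d_i\,\E[N_i]+\frac{\kappa\,\E[(i-1-K)^+]}{1-p_i}+\frac{\kappa\,\E[(K-k)^+]}{p_i}.
\]
By \eqref{eq:low} and \eqref{eq:high}, all four fractions are $O(\varepsilon)$. Thus $\E[N_i]\ge(1-O(\varepsilon))/d_i$ for every $i$. Summing over $i$ and letting $\varepsilon\to0$, the burden is at least $H_k+H_{n-k}$. Now take $k=\lfloor n/2\rfloor$.
\end{proof}

\subsection{Known Review Noise}\label{sec:known}

The logarithm is not an artifact of binary verdicts or of unknown noise. Suppose that a review reveals the full score $q_i+\epsilon$, where the noise has a known distribution with $\E|\epsilon|<\infty$, and that a paper passes if its score is non-negative. The mechanism may be tailored to this distribution and has to be safe only for it.

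\begin{theorem}\label{thm:known}
If the noise has an everywhere positive density, then every general mechanism that is safe at all $q\in\R^n$ has review burden at least $H_n$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, considers an author whose papers are all good but on very different scales. Another author can imitate her with a bad paper in position $i$. The conference cannot afford to put the papers above position $i$ at risk, so at most $n-i+1$ papers can serve as a penalty. This deters the imitation only if position $i$ is reviewed with probability $1/(n-i+1)$.

\section{Review Phases and Reviews per Paper}\label{sec:phases}

\subsection{The Number of Phases}

In one \emph{phase}, the conference orders a batch of reviews and waits for all of them. As noted in \cite{zss}, deciding on bundles of papers can destroy truthfulness, whereas merely collecting reviews early is harmless. We collect reviews early, and the clocks tell us which ones to collect.

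Let $n\ge3$, $c=(n/2)^{1/t}$ and $\rho_l=c^{\,l-t}$ for $l=1,\dots,t$. Define times by $\tau_0=0$ and $1-e^{-\tau_l}=\rho_l$, so that $\tau_t=\infty$. After the author reports, draw all the clocks. In phase $l$, review every undecided paper whose clock rings by time $\tau_l$, and then run pivot review up to time $\tau_l$. For $t=2$, this reviews a random sample of about $\sqrt{2n}$ papers and then all papers that the sample leaves undecided.

\begin{theorem}\label{thm:phases}
Let $n\ge3$ and $t\ge1$.
\begin{enumerate}
\item The procedure above makes the same decisions as pivot review, so it is truthful and lossless. Its review burden is at most $2+2t\big((n/2)^{1/t}-1\big)$.
\item In the setting of Section~\ref{sec:known}, consider any $t$-phase mechanism whose only input from the author is her true ranking. If it is safe at all $q$, its review burden is at least $t\big((n+1)^{1/t}-1\big)$.
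\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:phases}. Thus a ranking saves nothing in the worst case with one phase. Two phases bring the burden to $\Theta(\sqrt n)$, and three bring it to $\Theta(n^{1/3})$.

\subsection{The Number of Reviews per Paper}

Theorem~\ref{thm:main} applies to any review process, including one that would be too expensive to run on every paper. The saved reviews can therefore be turned into accuracy.

\begin{prop}\label{prop:depth}
Suppose that the author is informed and that scores have i.i.d.\ additive noise with mean zero and variance $\sigma^2$. Give each pivot $\lfloor n/B_n\rfloor$ reviews, and let it pass if its average score is non-negative. This mechanism is truthful and uses at most $n$ reviews in expectation. Moreover:
\begin{enumerate}
\item Its regret is at most $\sigma\sqrt{n\ln(n+1)}$ for every $q\in\R^n$.
\item If each quality has a prior density bounded by $f_{\max}$, its expected regret is at most $f_{\max}\sigma^2B_n$.
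\item For Gaussian noise, every general mechanism with review burden at most $n$ has regret at least $\sigma\sqrt n/8$ at some $q$.
\end{enumerate}
\end{prop}

The proof is also in Appendix~\ref{app:phases}. For comparison, parallel review with the same $n$ Gaussian reviews has regret linear in $n$, both in the worst case and under a fixed Gaussian prior.

\section{Limitations, Discussions, and Future Work}

\paragraph{Acceptance without review.}
Pivot review accepts papers that nobody has read. Any safe mechanism with burden below $n$ must do so, since all $n$ papers may be sure to pass. A conference that wants every accepted paper read, say to give feedback, can order those reviews afterwards. By the proof of Theorem~\ref{thm:main}, it then reads at most $H_n$ rejected papers in expectation. This too is optimal. In the proof of Theorem~\ref{thm:exact} with $k=0$, the expected number of reviews is at least $H_n-O(\varepsilon)$, while $\E[K]=O(\varepsilon)$.

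\paragraph{The author's information and preferences.}
Losslessness needs a correct ranking, and real authors make mistakes \cite{rastogi}. For noisy authors we prove truthfulness, but only the utility bound of Proposition~\ref{prop:gain}. The optimal burden as a function of the author's accuracy is open. Our guarantees also hold only in expectation, and the number of acceptances can vary much more than under parallel review.

An author who cares only about that number is indifferent among all rankings. This cannot be avoided by a lossless ranking mechanism based on verdicts. Its expected number of acceptances is a polynomial in $p$ that equals $\sum_ip_i$ on the open set of sorted profiles, and hence everywhere. For the same reason, unlike sequential review, pivot review does not discourage weak submissions. It only makes them cheap to process.

\paragraph{Coauthorship.}
As in \cite{zss,wu}, each paper can be assigned in advance to one of its authors. Running pivot review separately for each author makes truthful ranking a dominant strategy. If author $a$ is assigned $n_a$ papers, the total burden is at most $\sum_aB_{n_a}$. With informed authors the conference keeps its guarantee, and no collusion on rankings changes the expected number of acceptances. However, a coauthor of a low-ranked paper may be worse off than under parallel review.

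\paragraph{Remaining gaps.}
For known noise and for a fixed number of phases, our bounds differ by a factor of about two. Our lower bound for phases covers ranking mechanisms only. We do not know whether richer messages can reduce the delay, although by Theorem~\ref{thm:exact} they cannot bring the burden below $B_n$.

\section{Conclusion}

A conference that asks an author to rank her $n$ papers needs to review only about $2\ln n$ of them. With uniformly random pivots, she has no reason to misreport, and if her ranking is correct neither side loses relative to full review. The number $H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}$ is the exact cost of this guarantee. The argument uses only that better items pass inspection more often, so it applies to other settings in which an owner submits many items for costly approval.

\begin{thebibliography}{99}

\bibitem{am} N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In \emph{COLT}, 2008.

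\bibitem{bdl} E. Ben-Porath, E. Dekel, and B. L. Lipman. Optimal allocation with costly verification. \emph{American Economic Review}, 104(12):3779--3813, 2014.

\bibitem{cortes} C. Cortes and N. D. Lawrence. Inconsistency in conference peer review: Revisiting the 2014 NeurIPS experiment. Preprint, 2021.

\bibitem{ergun} F. Erg\"un, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. \emph{Journal of Computer and System Sciences}, 60(3):717--751, 2000.

\bibitem{frankel} A. Frankel. Aligned delegation. \emph{American Economic Review}, 104(1):66--83, 2014.

\bibitem{glt} E. Gergatsouli, B. Lucier, and C. Tzamos. Black-box methods for restoring monotonicity. In \emph{ICML}, 2020.

\bibitem{gnw} C. Greene, A. Nijenhuis, and H. S. Wilf. Another probabilistic method in the theory of Young tableaux. \emph{Journal of Combinatorial Theory, Series A}, 37:127--135, 1984.

\bibitem{gp} L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

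\bibitem{huli} G. Hu and Y. Li. Vertical assignment with costly verification. arXiv:2612.01204, 2026.

\bibitem{js} M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1):241--257, 2007.

\bibitem{kk} R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.

\bibitem{kerov} S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. \emph{Functional Analysis and Its Applications}, 27(2):104--117, 1993.

\bibitem{lawford} S. Lawford. Submission quotas as self-screening when manuscript production is cheap. arXiv:2610.04688, 2026.

\bibitem{rastogi} C. Rastogi et al. How do authors' perceptions of their papers compare with co-authors' perceptions and peer-review decisions? \emph{PLOS ONE}, 19:e0300710, 2024.

\bibitem{romik} D. Romik. Explicit formulas for hook walks on continual Young diagrams. arXiv:math/0303376, 2003.

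\bibitem{shah22} N. B. Shah. Challenges, experiments, and computational solutions in peer review. \emph{Communications of the ACM}, 65(6):76--87, 2022.

\bibitem{shah26} N. B. Shah. How many submissions may an author make? A harmonic quota for submissions under coauthorship. arXiv:2606.10293, 2026.

\bibitem{su} W. J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. In \emph{NeurIPS}, 2021.

\bibitem{tang} T. Tang, T. Handfield, and J. Garcia. Can we volunteer out of the peer review crisis? arXiv:2604.27900, 2026.

\bibitem{wen} G. G. Wen, B. Su, N. Collina, Z. Deng, and W. Su. Recommending best paper awards for ML/AI conferences via the isotonic mechanism. arXiv:2601.15249, 2026.

\bibitem{wu} J. Wu, H. Xu, Y. Guo, and W. Su. An isotonic mechanism for overlapping ownership. Preprint, 2023.

\bibitem{yan} Y. Yan, W. J. Su, and J. Fan. The isotonic mechanism for exponential family estimation. Preprint, 2023.

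\bibitem{zss} Y. Zhang, G. Schoenebeck, and W. Su. Eliciting honest information from authors using sequential review. In \emph{AAAI}, 2024. arXiv:2311.14619.

\bibitem{system} Y. Zhang, F.-Y. Yu, G. Schoenebeck, and D. Kempe. A system-level analysis of conference peer review. In \emph{EC}, 2022.

\bibitem{zhong} S. Zhong. Position: Want better ML reviews? Stop asking nicely and start incentivizing with a credit system. arXiv:2608.14571, 2026.

\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:pivot}}\label{app:pivot}

\subsection{Noisy Authors}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\nu$ be the prior and $f$ the density of $\xi_i$. Set $p_i=\E[g(q_i)\mid s_i]$ and $v_i(y)=\E[w(q_i)\mid s_i,Y_i=y]$. Since $f>0$, either both verdicts have positive probability at every signal or one of them never occurs. In the latter case, set both values equal to $\E[w(q_i)\mid s_i]$.

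Given the signals, the pairs $(q_i,Y_i)$ are independent, and the decisions depend only on the report, the verdicts and the clocks. So the expected value of the report $S$ is $V(S)$.

By Chebyshev's association inequality, reweighting a distribution on $\R$ by a non-decreasing function weakly raises the mean of every non-decreasing function. The posterior given $s$ is proportional to $f(s-q)\,\nu(dq)$. A pass reweights it by $g$ and a failure by $1-g$, so $v_i(0)\le\bar v_i\le v_i(1)$. For $s>s'$, log-concavity makes $f(s-q)/f(s'-q)$ non-decreasing in $q$. Raising the signal therefore reweights the posterior by a non-decreasing function, whether or not we condition on a verdict. Hence $p_i$, $v_i(0)$ and $v_i(1)$ are all non-decreasing in $s_i$.
\end{proof}

\subsection{The Gain in Conference Utility}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
For part 1, the sequence $q_i+i\Delta$ is non-increasing. Applying Lemma~\ref{lem:key}(b) repeatedly with these values gives $\sum_i(q_i+i\Delta)(x_i-p_i)\ge0$. Equality holds if the sequence is constant, since $\sum_ix_i=\sum_ip_i$. So $\Gamma\ge\Delta\sum_ii(p_i-x_i)$. The top $K$ papers are accepted, so $\sum_iix_i=\E[K(K+1)]/2$. By Lemma~\ref{lem:count},
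\[
\sum_ii(p_i-x_i)=\frac12\Big(\sum_j(j-1)p_j-\sum_{i<j}p_ip_j\Big)=\frac12\sum_{i<j}(1-p_i)p_j .
\]

For part 2, condition on the signals and apply \eqref{eq:lossless} with $w(q)=q$. Pivot review yields at least $\sum_i\E[g(q_i)\mid s_i]\,\E[q_i\mid s_i]$, while parallel review yields $\sum_i\E[q_ig(q_i)\mid s_i]$. The shortfall is at most
\[
\sum_i\operatorname{Cov}\big(q_i,g(q_i)\mid s_i\big)\le\ell\sum_i\operatorname{Var}(q_i\mid s_i).
\]
Finally, $\E[\operatorname{Var}(q_i\mid s_i)]=\E[\operatorname{Var}(\xi_i\mid s_i)]\le\operatorname{Var}(\xi_i)$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

Call a decision \emph{wrong} if it accepts a paper of negative quality or rejects one of positive quality. In the setting of Section~\ref{sec:known}, parallel review has regret at most $\sum_i|q_i|\Pr(|\epsilon|\ge|q_i|)\le C$, where $C=n\,\E|\epsilon|$. A safe mechanism has no more regret, so at every profile
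\begin{equation}\label{eq:wrong}
|q_i|\cdot\Pr(\text{the decision on paper $i$ is wrong})\le C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Draw $\kappa$ scores for each paper in advance. Given the message, the run is a function of these scores and of the mechanism's coins. Fix $\eta>0$ and let $M=C/\eta$.

For $a\in\R$, let $\Lambda_a$ be the likelihood ratio of $\kappa$ scores at quality $-M$ with respect to $\kappa$ scores at quality $a$. It exists because the density is positive, and it has mean one at quality $a$. So there is $\delta(a)>0$, depending only on the distribution of $\Lambda_a$, such that $\E[\Lambda_a\mathbf 1_E]\le\eta$ for every event $E$ of probability at most $\delta(a)$.

Define a profile by $q_n=M$ and $q_{i-1}=\max\{q_i,C/\delta(q_i)\}$. Let $m$ be the author's message at $q$, and let $r_i$ be the probability that paper $i$ is then reviewed. By \eqref{eq:wrong}, each paper $j$ is rejected with probability at most $C/q_j\le\eta$.

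Fix $i$, and let $q'$ be $q$ with $q_i$ replaced by $-M$. Suppose that the author sends $m$ at $q'$. We bound her expected number of rejections.
\begin{itemize}
\item A paper $j<i$ is rejected at $q$ with probability at most $C/q_{i-1}\le\delta(q_i)$. So it is rejected at $q'$ with probability at most $\eta$.
\item The runs at $q$ and $q'$ can be coupled to coincide until paper $i$ is reviewed. So a paper $j\ge i$ is rejected at $q'$ with probability at most $r_i+\eta$.
\end{itemize}
The total is at most $(n-i+1)r_i+n\eta$.

On the other hand, by \eqref{eq:wrong}, her best response at $q'$ leaves paper $i$ rejected with probability at least $1-\eta$. The best response minimizes the expected number of rejections. Hence $(n-i+1)r_i\ge1-(n+1)\eta$. Summing over $i$ gives $\sum_ir_i\ge(1-(n+1)\eta)H_n$, and we let $\eta\to0$.
\end{proof}

\section{Proofs in Section \ref{sec:phases}}\label{app:phases}

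\subsection{The Number of Phases}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
For part 1, every pivot in the time interval $(\tau_{l-1},\tau_l]$ was undecided at time $\tau_{l-1}$, so it is reviewed in phase $l$. The decisions are therefore those of pivot review.

Phase 1 uses $n\rho_1=2c$ reviews in expectation. Let $l\ge2$. By \eqref{eq:undecided}, the expected number of undecided papers at time $\tau_{l-1}$ is at most $2\sum_{j\ge1}e^{-j\tau_{l-1}}=2(1-\rho_{l-1})/\rho_{l-1}$. By memorylessness, each of their clocks rings by time $\tau_l$ with probability $(\rho_l-\rho_{l-1})/(1-\rho_{l-1})$. So phase $l$ uses at most $2(c-1)$ reviews in expectation. The total is at most $2c+2(t-1)(c-1)=2+2t(c-1)$.

For part 2, fix a large $M$. For $k=0,\dots,n$, consider the profile with $q_i=M+n-i$ for $i\le k$ and $q_i=-M-i$ for $i>k$. These profiles have the same ranking. Run the mechanism on all of them with the same noise terms and coins. By \eqref{eq:wrong}, with probability at least $1-n(n+1)C/M$ it makes no wrong decision on any of them.

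Fix such a realization. The mechanism is now a decision tree of depth at most $t$ that determines $k$, and a review of paper $i$ reveals only whether $i\le k$. A phase with $b$ reviews thus has at most $b+1$ outcomes. Let $b_{kl}$ be the number of reviews in phase $l$ at profile $k$, let $b_k=\sum_lb_{kl}$, and let $\bar b$ be the average of the $b_k$. Kraft's inequality, the AM--GM inequality and Jensen's inequality give
\[
1\ge\sum_{k=0}^n\prod_{l=1}^t\frac1{1+b_{kl}}\ge\sum_{k=0}^n\Big(1+\frac{b_k}t\Big)^{-t}\ge(n+1)\Big(1+\frac{\bar b}t\Big)^{-t}.
\]
So $\bar b\ge t((n+1)^{1/t}-1)$. Take expectations and let $M\to\infty$.
\end{proof}

\subsection{The Number of Reviews per Paper}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Thresholding the average score is a monotone review process, so Theorem~\ref{thm:main} gives truthfulness and the bound on the number of reviews. The average noise $\bar\epsilon$ has variance $s^2=\sigma^2/\lfloor n/B_n\rfloor\le2\sigma^2B_n/n$. Since the mechanism is lossless, its regret is at most that of parallel review with noise $\bar\epsilon$. This is $\sum_i|q_i|\,e(q_i)$, where $e(q)$ is the probability of a wrong verdict at quality $q$.

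By Cantelli's inequality, $|q|\,e(q)\le|q|s^2/(s^2+q^2)\le s/2$. The regret is thus at most $ns/2\le\sigma\sqrt{nB_n/2}$. Since $H_k\le\ln(2k+1)$, we have $B_n\le2\ln(n+1)$, and part 1 follows.

Next, $\int|q|\,e(q)\,dq=\E[\bar\epsilon^2]/2=s^2/2$. The expected regret is thus at most $nf_{\max}s^2/2\le f_{\max}\sigma^2B_n$, which is part 2.

For part 3, let $\delta=\sigma/(2\sqrt n)$. Consider the two profiles in which all qualities equal $\delta$ or all equal $-\delta$, and let $K_+$ and $K_-$ be the expected numbers of acceptances at them. The message sent at the first profile uses at most $n$ reviews in expectation there. With this message, the Kullback--Leibler divergence of the run at the first profile from the run at the second is at most $n(2\delta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The author can send the same message at the second profile, so $K_-\ge K_+-n/2$. The two regrets sum to $\delta(n-K_+)+\delta K_-\ge\delta n/2$. One of them is therefore at least $\sigma\sqrt n/8$.
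\end{proof}

\end{document}
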